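\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\DTT}{\mathrm{DTT}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Can Poisson Counts Have Distributional Parallel Trends?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Distributional Difference-in-Differences imposes parallel trends on a link transformation of the distribution function, which makes it attractive for count outcomes. Djuazon and Tsyawo motivate it with a model of crime that generates binomial and Poisson counts, and verify the assumption when there is no group effect or no time effect. This paper asks whether the model can satisfy the assumption in any other case. Under the probit link it cannot: for binomial, Poisson, and negative binomial counts of size at least one, parallel trends at any two thresholds eliminates either the group effect or the time effect. When Poisson means move proportionally, the bias has the same sign at every threshold, so an ineffective policy appears to induce stochastic dominance. For Poisson counts with three distinct period means, the two degenerate cases are also the only ones over the full support under every link with an eventually monotone hazard, and an entirely unrestricted link forces the means to move proportionally. The probit result rests on an extension of Sampford's Mills-ratio inequality to beta and gamma quantiles.
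\end{abstract}

\section{Introduction}

Many policies are evaluated by their effect on a count, such as thefts per block or hospital visits per patient. The probability of no event, or of few events, can then matter more than the mean. Distributional Difference-in-Differences (DiD) recovers such probabilities from one assumption: at each threshold, the untreated distribution functions (DFs) of two groups move in parallel once they are transformed by the inverse of a working CDF \citep{DT,FMVV}. Group and time effects are free to vary with the threshold, so the assumption appears to say little about the shape of the distribution.

\citet{DT} support this approach with a random utility model of crime. Block-level counts in their model are binomial, and become Poisson as the number of potential offenders grows. Their Proposition 1(b) establishes identification when the untreated Poisson mean is common to the two groups or constant over time. In neither case is DiD needed, since a cross-sectional or a before--after comparison already identifies the effect. This raises a natural question. \emph{Can the count model satisfy distributional parallel trends when it has both a group effect and a time effect?}

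Apart from that proposition, the closest work is \citet{RS}. They show that parallel trends of the untransformed DF, the restriction also used by \citet{KW}, essentially requires a mixture of a randomly assigned population and a stationary one. Their argument uses the linearity of the identity link. \citet{FMVV} compare the link-based restriction with Changes-in-Changes and with parallel trends in means, and note that monotonicity of the implied counterfactual is testable. \citet{Hounyo} derives sharp bounds for discrete outcomes from an ordinal restriction which, for a binary outcome, is implied by parallel trends under any link. \citet{Wooldridge} studies proportional trends in the mean of a count, and \citet{Ryu} allows an unknown Box--Cox transformation of the outcome. These papers do not ask which count distributions satisfy the link-based restriction, and no converse to the proposition of \citet{DT} appears to be available.

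This paper provides two converses. The first concerns the normal working CDF, which is the preferred specification of \citet{DT}. For binomial, Poisson, and negative binomial counts of size at least one, parallel trends at \emph{any two thresholds} implies one of the two degenerate cases. There is no restriction on the size of the means or of the effects, and two is the smallest possible number of thresholds. The bias changes sign at most once along the support. For Poisson counts it never changes sign if the means have parallel trends in logs or in levels.

The second converse concerns Poisson counts over the full support, and allows the link to be tailored to the population. With two periods, any link forces a Box--Cox transformation of the means to have parallel trends. With three distinct period means, that transformation must be the logarithm. If the hazard of the working CDF is eventually monotone, even the logarithm is ruled out and only the degenerate cases remain. A construction shows that the third period is needed to force the logarithm.

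Operationally, the first result comes from viewing the probit of the DF as a transformation of the mean, one for each threshold. These transformations turn out to be strictly ordered by concavity. The proof goes one derivative beyond the convex ordering of \citet{vanZwet}, to a third-order comparison of the kind considered by \citet{Oja}: the logarithm of a beta quantile has a non-negative third derivative in the normal score when both shape parameters are at least one. For the uniform distribution this is the convexity of the inverse Mills ratio \citep{Sampford}. The second result comes from the upper tail, where parallel trends becomes a perturbed convolution equation for the link. As in \citet{CD}, positivity singles out an exponential rate. The perturbation then forces this rate to be zero.

Section \ref{Sect:Model} sets out the model. Section \ref{Sect:Probit} treats the normal working CDF, Section \ref{Sect:Any} treats arbitrary links, and Section \ref{Sect:Conclusion} concludes. Proofs are collected in the supplementary material that follows the references.

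\section{The Model}\label{Sect:Model}

This section states the count model and the identifying restriction, and defines the bias that arises when the restriction fails. All statements concern population distributions.

\subsection{Setup}

Fix a treated group $g$, a control group $h$, and periods $\nu\in[m]:=\{1,\ldots,m\}$ with $m\ge2$. Let $\F_{d\nu}$ be the DF of the \emph{untreated} potential outcome of group $d\in\{g,h\}$ in period $\nu$. Under staggered adoption, the results apply to each pair of groups over the periods in which the pair is compared.

\begin{assumption}[Count Outcomes]\label{ass:Count}
$\F_{d\nu}(y)=\F(y;\lambda_{d\nu})$, where $\F(\cdot\,;\lambda)$ is the DF with mean $\lambda$ in one of the following families:
\begin{enumerate}
\item[(P)] Poisson, $\lambda>0$;
\item[(B)] binomial with a fixed number $M\ge2$ of trials, $0<\lambda<M$;
\item[(NB)] negative binomial with a fixed size $r\ge1$ and variance $\lambda+\lambda^2/r$, $\lambda>0$.
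\end{enumerate}
\end{assumption}

\noindent Families (B) and (P) are those of Proposition 1(a) in \citet{DT}. As in their Proposition 1(b), the family is imposed at the level of the group and period. Family (NB) adds gamma-distributed heterogeneity across blocks. A \emph{threshold} is an integer $y\ge0$ with $\F(y;\lambda)<1$, and $\Y$ denotes a set of thresholds.

A \emph{link} is a continuous, strictly increasing function $\psi:(0,1)\to\R$. It is \emph{proper} if its range is $\R$, in which case $\Phi=\psi^{-1}$ is a working CDF in the sense of \citet{DT}. For the pair $(g,h)$, their identifying restriction reads as follows.

\begin{assumption}[Distributional Parallel Trends]\label{ass:PT}
For each $y\in\Y$, the gap $\psi(\F_{g\nu}(y))-\psi(\F_{h\nu}(y))$ does not depend on $\nu\in[m]$.
\end{assumption}

\begin{definition}[Degenerate Design]
The design is degenerate if $\lambda_{g\nu}=\lambda_{h\nu}$ for every $\nu$, or if neither $\lambda_{g\nu}$ nor $\lambda_{h\nu}$ depends on $\nu$.
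\end{definition}

\noindent A degenerate design satisfies Assumption \ref{ass:PT} for every link and every $\Y$.

\subsection{Parameters of interest}

Let $s$ be a pre-treatment period and $t$ a post-treatment period, and suppose there is no anticipation. The distribution treatment effect on the treated, $\DTT(y)$, is the observed DF of group $g$ in period $t$ minus $\F_{gt}(y)$. The distributional DiD estimand $\widetilde{\DTT}(y)$ replaces the unobserved $\F_{gt}(y)$ by
\[
\widetilde\F_{gt}(y):=\Phi\big(\psi(\F_{gs}(y))+\psi(\F_{ht}(y))-\psi(\F_{hs}(y))\big).
\]
Since $\lambda\mapsto\F(y;\lambda)$ decreases continuously from one to zero, there is a unique \emph{implied mean} $\lambda^*(y)$ with $\widetilde\F_{gt}(y)=\F(y;\lambda^*(y))$. The bias is
\begin{equation}\label{eqn:bias}
\mathrm{Bias}(y):=\widetilde{\DTT}(y)-\DTT(y)=\F(y;\lambda_{gt})-\F(y;\lambda^*(y)),
\end{equation}
and has the sign of $\lambda^*(y)-\lambda_{gt}$. Its direction will depend on the observable quantity
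\[
\sigma:=\operatorname{sign}\big\{(\lambda_{gs}-\lambda_{hs})(\lambda_{ht}-\lambda_{hs})\big\},
\]
which records whether the group effect and the time effect point the same way.

\section{The Normal Working CDF}\label{Sect:Probit}

Throughout this section $\Phi=\Nor$, the standard normal CDF. For each threshold, define
\[
z_y(\lambda):=\Nor^{-1}\big(1-\F(y;\lambda)\big)=-\psi\big(\F(y;\lambda)\big).
\]
This is an increasing bijection from the set of admissible means onto $\R$. Assumption \ref{ass:PT} at $y$ says that the means have parallel trends on the scale $z_y$.

\subsection{Identification}

The following result shows that no two of these scales are compatible.

\begin{theorem}[Two Thresholds]\label{Thm:Probit}
Suppose Assumption \ref{ass:Count} holds and $\Phi=\Nor$.
\begin{enumerate}
\item[(a)] For any thresholds $y<y'$, the function $z_{y'}\circ z_y^{-1}$ is strictly concave on $\R$.
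\item[(b)] If $\sigma\ne0$, then $\sigma\lambda^*(y)$ is strictly increasing in $y$.
\item[(c)] If $\Y$ contains at least two thresholds, then Assumption \ref{ass:PT} holds if and only if the design is degenerate.
\end{enumerate}
\end{theorem}

\noindent One threshold is not enough for part (c). Given any three observed means, setting $\lambda_{gt}=\lambda^*(y)$ satisfies the restriction at $y$.

Part (c) also gives an interpretation of the over-identifying restrictions test of \citet{DT}. With one control group, the null of that test is Assumption \ref{ass:PT} over the pre-treatment periods. Under the count model, the probit null on two or more thresholds is therefore true exactly when the groups have the same pre-treatment distributions or neither group has a pre-treatment trend.

\subsection{The direction of the bias}

The next result describes what is estimated in a non-degenerate design.

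\begin{corollary}[Spurious Dominance]\label{coro:Bias}
Suppose Assumption \ref{ass:Count} holds, $\Phi=\Nor$, and $\sigma\ne0$.
\begin{enumerate}
\item[(a)] If $\sigma\,\mathrm{Bias}(y)\ge0$, then $\sigma\,\mathrm{Bias}(y')>0$ at every threshold $y'>y$.
\item[(b)] In family (P), if $\lambda_{gt}/\lambda_{gs}=\lambda_{ht}/\lambda_{hs}$, then $\sigma\,\mathrm{Bias}(y)<0$ for every $y$.
\item[(c)] In family (P), if $\lambda_{gt}-\lambda_{gs}=\lambda_{ht}-\lambda_{hs}$, then $\sigma\,\mathrm{Bias}(y)>0$ for every $y$.
\end{enumerate}
\end{corollary}

\noindent Under either of the usual assumptions on mean trends, a policy with no effect thus appears to shift the whole distribution in the sense of first-order stochastic dominance.

\begin{example}[Police presence and car theft]
Suppose thefts are Poisson, with a pre-treatment mean of $2$ on treated blocks and $1$ on control blocks. Crime then halves everywhere, and police presence has no effect. Here $\sigma=-1$, so $\widetilde{\DTT}(y)>0=\DTT(y)$ for every $y$. At the lowest threshold,
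\[
\widetilde\F_{gt}(0)=\Nor\big(\Nor^{-1}(e^{-2})+\Nor^{-1}(e^{-1/2})-\Nor^{-1}(e^{-1})\big)\approx0.311,
\qquad \F_{gt}(0)=e^{-1}\approx0.368.
\]
The police appear to raise the share of crime-free blocks by about $5.7$ percentage points. These means are illustrative and are not estimates from data.
\end{example}

\section{Arbitrary Working CDFs}\label{Sect:Any}

One may hope to avoid Theorem \ref{Thm:Probit} by choosing another link. This section examines that possibility for Poisson counts, allowing the link to depend on all the means. The restriction is now imposed at all large thresholds, as it is whenever the target is the whole counterfactual distribution.

A link has an \emph{eventually monotone hazard} if
\[
G(L):=\psi(1-e^{-L})
\]
is convex or concave on some half-line $[L_0,\infty)$. The name reflects that $G$ is the inverse of the cumulative hazard $-\log(1-\Phi)$. The condition holds for the identity link, for Student's $t$ distributions, and for every working CDF with a log-concave density, including the normal, logistic, and extreme-value distributions.

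\begin{theorem}[Arbitrary Links]\label{Thm:Any}
Suppose Assumption \ref{ass:Count} holds with family (P), the design is not degenerate, and Assumption \ref{ass:PT} holds at all sufficiently large thresholds for some link $\psi$.
\begin{enumerate}
\item[(a)] There is $c\in\R$ such that $\int_{\lambda_{h\nu}}^{\lambda_{g\nu}}\lambda^{-c-1}\,d\lambda$ does not depend on $\nu$. If $\psi$ is proper, then $c\ge0$.
\item[(b)] If $\lambda_{h\nu}$ takes at least three values, then $\lambda_{g\nu}/\lambda_{h\nu}$ does not depend on $\nu$.
\item[(c)] If $\lambda_{h\nu}$ takes at least three values, then $\psi$ does not have an eventually monotone hazard.
\end{enumerate}
\end{theorem}

\noindent Parts (a) and (b) assume no smoothness of the link. By part (a), non-degenerate Poisson means with ordinary parallel trends are incompatible with \emph{every} proper working CDF, because $\lambda^{-c-1}$ is strictly decreasing when $c\ge0$. By part (b), three distinct period means leave only the proportional trends of \citet{Wooldridge}. Part (c) excludes these too for the links used in practice. For such links and designs, the sufficient conditions of \citet{DT} are necessary. Since Assumption \ref{ass:PT} is symmetric in groups and periods, three groups over two periods serve equally well.

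The following result shows that the third period cannot be dropped from part (b).

\begin{proposition}[Two Periods]\label{prop:Two}
Let $0<\lambda_0<\lambda_1<\lambda_2$, and consider the two-period Poisson design with $\lambda_{hs}=\lambda_0$, $\lambda_{ht}=\lambda_{gs}=\lambda_1$, and $\lambda_{gt}=\lambda_2$. There is a link under which Assumption \ref{ass:PT} holds at every threshold. If $\lambda_2>\lambda_1^2/\lambda_0$, the link can be chosen proper.
\end{proposition}

\noindent The same three observed distributions are therefore compatible with every counterfactual mean above $\lambda_1^2/\lambda_0$, each under its own working CDF. By Theorem \ref{Thm:Any}(a), no proper working CDF gives a Poisson counterfactual with a mean below $\lambda_1^2/\lambda_0$.

\begin{remark}[The logistic working CDF]
Two periods suffice for the logistic link. With $n=y+1$, equation \eqref{eqn:tail} below gives $\psi(\F(y;\lambda))=\log n!-n\log\lambda+\lambda+o(1)$ in family (P). If Assumption \ref{ass:PT} holds at infinitely many thresholds, both $\log\lambda$ and $\lambda$ must have parallel trends, so the design is degenerate.
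\end{remark}

\begin{remark}[Specifications that escape the results]
Theorem \ref{Thm:Any} does not extend to every count family. Geometric counts have $1-\F(y;\lambda)=p^{y+1}$ with $p=\lambda/(1+\lambda)$. Under $\psi(u)=\log(-\log(1-u))$ they satisfy Assumption \ref{ass:PT} whenever $\log(-\log p)$ has parallel trends. For Poisson counts, one can instead let the working CDF depend on the threshold. With $\Phi_y(x):=\F(y;e^{-x})$, the restriction at each threshold is exactly proportional trends in means. This is how distribution regression nests Poisson regression; see \citet{CFMW}.
\end{remark}

\section{Conclusion}\label{Sect:Conclusion}

This paper determines when standard count models satisfy distributional parallel trends under the normal working CDF: on two or more thresholds, they do so only if a single difference already identifies the effect. For Poisson counts with three distinct period means, the same conclusion holds over the full support for every link with an eventually monotone hazard. Letting the coefficients vary by threshold therefore does not make a common link innocuous. These findings leave the theorems of \citet{DT} intact, and concern the populations to which those theorems apply.

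Two questions are not settled here. One is whether an irregular link can satisfy Assumption \ref{ass:PT} over the full support in a non-degenerate Poisson design with three distinct periods and proportional means. The other is whether the number of thresholds at which the logistic restriction can hold is bounded uniformly over non-degenerate designs.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of results in the main text}

\subsection{Two building blocks for the normal working CDF}

The first lemma is a density-crossing criterion of the type used in the theory of convex orderings; see \citet{vanZwet}.

\begin{lemma}\label{Lem:Cross}
Let a random variable with values in an open interval $J$ have a smooth positive density $e^{\ell}$ and DF $\Nor\circ z$ on $J$.
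\begin{enumerate}
\item[(a)] If $\sup J=\infty$ and $\ell''$ is strictly increasing, then $z''<0$ on $J$.
\item[(b)] If $\inf J=-\infty$ and $\ell''$ is strictly decreasing, then $z''>0$ on $J$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Part (b) follows from part (a) by changing the sign of the variable. For part (a), suppose $z''(x_0)\ge0$ and let $l$ be the tangent line to $z$ at $x_0$. Put
\[
D:=\Nor\circ z-\Nor\circ l,\qquad f:=\ell-\log\big((\Nor\circ l)'\big).
\]
Then $D(x_0)=0$ and $D'$ has the sign of $f$. Moreover, $f(x_0)=0$, $f'(x_0)=z''(x_0)/z'(x_0)\ge0$, and $f''=\ell''+z'(x_0)^2$ is strictly increasing.

If $f''(x_0)\ge0$, then $f>0$ to the right of $x_0$, so $D$ is strictly increasing there. This contradicts $D(\infty)=0$. If $f''(x_0)<0$, then $f'>0$ and $f<0$ to the left of $x_0$, so $D$ has a positive limit at $\inf J$. This contradicts $\Nor(z(x))\to0$ as $x\downarrow\inf J$. \qed

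\medskip
The second lemma is the main inequality. Let $B_{a,b}$ and $\Gamma_a$ denote beta and unit-scale gamma variables. For a continuous variable $W$, let $X_W(\zeta)$ be its quantile at level $\Nor(\zeta)$, $\zeta\in\R$.

\begin{lemma}\label{Lem:Third}
Let $a,b\ge1$, and let $W$ be $\log B_{a,b}$, $\log\{B_{a,b}/(1-B_{a,b})\}$, or $\log\Gamma_a$. Then $X_W''$ is strictly increasing on $\R$.
\end{lemma}

\noindent\textbf{Proof:} The first four steps show that $X'''\ge0$ for $X:=X_W$ when $W=\log B_{a,b}$ and $b>1$. Let $z:=X^{-1}$, defined on $(-\infty,0)$. Up to a constant, the log density of $W$ is $\ell(x)=ax+(b-1)\log(1-e^x)$. Define
\[
p:=z',\qquad \rho:=\frac{z''}{z'},\qquad v:=-\ell''=\frac{(b-1)e^x}{(1-e^x)^2},\qquad \tau:=\frac{v'}{v}=\frac{1+e^x}{1-e^x},
\]
and note that $\tau'=(\tau^2-1)/2$. Differentiating the inverse function gives, at $\zeta=z(x)$,
\begin{equation}\label{eqn:Xder}
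X'=\frac1p,\qquad X''=-\frac{\rho}{p^2},\qquad X'''=\frac{T}{p^3},\qquad\text{where } T:=2\rho^2-\rho'.
\end{equation}

\medskip\noindent\textbf{Bounds on $\rho$:} Since $v$ is strictly increasing, Lemma \ref{Lem:Cross}(b) gives $\rho>0$. Next, $\operatorname{artanh}\sqrt{B_{a,b}}$ has density proportional to $(\sinh\eta)^{2a-1}(\cosh\eta)^{-(2a+2b-1)}$ on $\eta>0$. The second derivative of its log density,
\[
-\frac{2a-1}{\sinh^2\eta}-\frac{2a+2b-1}{\cosh^2\eta},
\]
is strictly increasing. By Lemma \ref{Lem:Cross}(a), $z$ has a negative second derivative as a function of $\eta(x):=\operatorname{artanh}(e^{x/2})$. The chain rule gives $\rho<\eta''/\eta'=\tau/2$. Hence
\begin{equation}\label{eqn:rho}
0<\rho<\tau/2.
\end{equation}

\medskip\noindent\textbf{The derivative of $T$ at its zeros:} The identity $e^\ell=\Nor'(z)p$ gives $\rho=\ell'+zp$. Differentiating twice, with $p'=p\rho$, yields
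\[
\rho'=-v+p^2+zp\rho,\qquad \rho''=-v\tau+3p^2\rho+zp(\rho^2+\rho').
\]
Where $T=0$, one has $\rho'=2\rho^2$, and so
\[
\rho''=-v\tau+3\rho(p^2+zp\rho)=-v\tau+3\rho(2\rho^2+v).
\]
Since $T'=4\rho\rho'-\rho''$, it follows that
\begin{equation}\label{eqn:TE}
T=0\quad\Longrightarrow\quad T'=E,\qquad\text{where } E:=2\rho^3+v(\tau-3\rho).
\end{equation}

\medskip\noindent\textbf{$T$ is not negative between two zeros:} Consider a point with $E=0$ and $T\le0$, and put $\theta:=\rho^2/v$. The equation $E=0$ reads $\tau=\rho(3-2\theta)$, so \eqref{eqn:rho} gives $0<\theta<1/2$. Using $\rho'\ge2\rho^2$ and $6\theta-3<0$,
\begin{align*}
\frac{E'}{v}&=(6\theta-3)\rho'+\tau(\tau-3\rho)+\frac{\tau^2-1}{2}\\
&\le\rho^2\Big\{12\theta-6-2\theta(3-2\theta)+\tfrac12(3-2\theta)^2\Big\}-\frac12
=\rho^2\Big(6\theta^2-\frac32\Big)-\frac12<0.
\end{align*}
Now suppose $T<0$ on $(x_1,x_2)$ and $T(x_1)=T(x_2)=0$, with $-\infty<x_1<x_2<0$. By \eqref{eqn:TE}, $E(x_1)\le0\le E(x_2)$. However, $E'<0$ at every zero of $E$ in $[x_1,x_2]$. Thus $E$ is negative immediately to the right of $x_1$ and cannot return to zero, which is a contradiction.

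\medskip\noindent\textbf{$T$ is not negative throughout a tail:} Suppose $X'''<0$ for all large $\zeta$. Since $X''<0$ by \eqref{eqn:Xder} and \eqref{eqn:rho}, $X''$ is eventually below a negative constant. This contradicts $X'>0$.

Suppose instead that $X'''<0$ on $(-\infty,\zeta_0)$. As $x\to-\infty$, $\log\Prob(W\le x)=ax+O(1)$. The normal tail expansion then gives
\[
f(\zeta):=aX(\zeta)+\zeta^2/2=-\log|\zeta|+O(1)\qquad\text{as }\zeta\to-\infty.
\]
On $(-\infty,\zeta_0)$, $f''$ is decreasing, and its limit at $-\infty$ is zero because $f=o(\zeta^2)$. Hence $f''<0$ there. In turn $f'$ is decreasing, and its limit is zero because $f=o(|\zeta|)$. Hence $f'<0$ there, which contradicts $f(-\infty)=-\infty$.

The open set $\{T<0\}$ therefore has no connected component, and $X'''\ge0$.

\medskip\noindent\textbf{The remaining cases and strictness:} Write $X_{a,b}$ for $X_W$ with $W=\log B_{a,b}$. Non-negativity of third forward differences is preserved under pointwise limits. Letting $b\downarrow1$ covers $X_{a,1}$. Since $bB_{a,b}$ converges in distribution to $\Gamma_a$ as $b\to\infty$, the limit of $X_{a,b}+\log b$ covers $\log\Gamma_a$. For the logit of $B_{a,b}$, one has $X_W(\zeta)=X_{a,b}(\zeta)-X_{b,a}(-\zeta)$, whose third derivative is $X_{a,b}'''(\zeta)+X_{b,a}'''(-\zeta)\ge0$.

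Thus $X_W''$ is non-decreasing in all cases. It is also real analytic. If it were constant on an interval, $X_W$ would be a polynomial of degree at most two. Being increasing on $\R$, $X_W$ would be affine and $W$ would be normal, which it is not. \qed

\subsection{Proof of Theorem \ref{Thm:Probit}}

\paragraph{Part (a):} The standard incomplete gamma and beta identities give $1-\F(y;\lambda)=\Prob(W_y\le x(\lambda))$, with $W_y$ and $x(\lambda)$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Family & $W_y$ & $x(\lambda)$ & Density of $W_y$, up to a constant\\
\midrule
(P) & $\log\Gamma_{y+1}$ & $\log\lambda$ & $e^{(y+1)x}\exp(-e^x)$\\
(B) & $\operatorname{logit}B_{y+1,M-y}$ & $\log\{\lambda/(M-\lambda)\}$ & $e^{(y+1)x}(1+e^x)^{-M-1}$\\
(NB) & $\log B_{y+1,r}$ & $\log\{\lambda/(r+\lambda)\}$ & $e^{(y+1)x}(1-e^x)^{r-1}$, \ $x<0$\\
\bottomrule
\end{tabular}
\end{center}
Write $X_y:=X_{W_y}$, so that $z_y(\lambda)=X_y^{-1}(x(\lambda))$. In each row, the likelihood ratio of $W_{y'}$ to $W_y$ is proportional to $e^{(y'-y)x}$, and $X_y^{-1}(W_y)$ is standard normal. Hence $X_y^{-1}(W_{y'})$ has log density
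\[
-\zeta^2/2+(y'-y)X_y(\zeta)+\text{constant},\qquad\zeta\in\R.
\]
Its DF is $\Nor\circ X_{y'}^{-1}\circ X_y=\Nor\circ z_{y'}\circ z_y^{-1}$. All shape parameters in the table are at least one, so this log density has a strictly increasing second derivative by Lemma \ref{Lem:Third}. Lemma \ref{Lem:Cross}(a) completes the argument.

\paragraph{Part (b):} If $f''<0$ and $\beta\gamma\ne0$, then
\begin{equation}\label{eqn:second}
f(u+\beta+\gamma)-f(u+\beta)-f(u+\gamma)+f(u)\quad\text{has the sign of }-\beta\gamma.
\end{equation}
Take $f=z_{y'}\circ z_y^{-1}$, $u=z_y(\lambda_{hs})$, $u+\beta=z_y(\lambda_{gs})$, and $u+\gamma=z_y(\lambda_{ht})$. Then $\beta\gamma$ has sign $\sigma$ and $u+\beta+\gamma=z_y(\lambda^*(y))$. The expression in \eqref{eqn:second} equals $z_{y'}(\lambda^*(y))-z_{y'}(\lambda^*(y'))$. Since $z_{y'}$ is increasing, $\sigma\lambda^*(y)<\sigma\lambda^*(y')$.

\paragraph{Part (c):} Only necessity needs proof. Suppose Assumption \ref{ass:PT} holds at $y<y'$. If the two means coincide in one period, the gap is zero, so they coincide in all periods. Otherwise, take any two periods as $s$ and $t$. The assumption gives $\lambda^*(y)=\lambda^*(y')=\lambda_{gt}$, so $\sigma=0$ by part (b). Hence $\lambda_{ht}=\lambda_{hs}$, and equality of the gaps gives $\lambda_{gt}=\lambda_{gs}$. \qed

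\subsection{Proof of Corollary \ref{coro:Bias}}

Part (a) follows from \eqref{eqn:bias} and Theorem \ref{Thm:Probit}(b). For the other parts, note that the bias has the sign opposite to that of
\[
\Delta:=z_y(\lambda_{gt})-z_y(\lambda_{gs})-z_y(\lambda_{ht})+z_y(\lambda_{hs})=z_y(\lambda_{gt})-z_y(\lambda^*(y)).
\]
The log density of $\log\Gamma_{y+1}$ has second derivative $-e^x$. By Lemma \ref{Lem:Cross}(b), $z_y$ has a positive second derivative in $\log\lambda$. In part (b), \eqref{eqn:second} then shows that $\Delta$ has sign $\sigma$.

The log density of $\sqrt{\Gamma_{y+1}}$ has second derivative $-(2y+1)/x^2-2$ on $x>0$. By Lemma \ref{Lem:Cross}(a), $z_y$ has a negative second derivative in $\sqrt\lambda$ and, being increasing, also in $\lambda$. In part (c), $\Delta$ therefore has sign $-\sigma$. \qed

\subsection{A tail equation for an arbitrary link}

Maintain the conditions of Theorem \ref{Thm:Any}, and put $x_{d\nu}:=\log\lambda_{d\nu}$. Non-degeneracy and Assumption \ref{ass:PT} at one threshold imply that $x_{g\nu}-x_{h\nu}$ has the same non-zero sign in all periods, and that $x_{g\nu}$ is a strictly increasing function of $x_{h\nu}$. Exchange the groups if necessary, delete repeated periods, and relabel. Then $m\ge2$, the intervals $I_\nu:=[x_{h\nu},x_{g\nu}]$ have positive length, and both endpoints are strictly increasing in $\nu$. Periods are now numbered, and $s$ denotes a real variable.

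Let $L_{d\nu}(n):=-\log(1-\F_{d\nu}(n-1))$. A Poisson variable is at least $n$ with probability $e^{-\lambda}\lambda^n(1+O(1/n))/n!$, so
\begin{equation}\label{eqn:tail}
L_{d\nu}(n)=\log n!-nx_{d\nu}+\lambda_{d\nu}+O(1/n).
\end{equation}
Define the increasing bijection $U:(0,\infty)\to(1/2,\infty)$ by $U\big(e^v(v-1)\big):=v^2/2$ for $v>1$. Put $n(s):=\lfloor e^{\sqrt{2s}}\rfloor$ and $\epsilon(s):=(8s)^{-1/2}$. In these coordinates, a change in the log mean is almost a translation.

\begin{lemma}\label{Lem:Coord}
As $s\to\infty$, \ $U\big(L_{d\nu}(n(s))\big)=s-x_{d\nu}-\epsilon(s)x_{d\nu}^2+O(1/s)$.
\end{lemma}

\noindent\textbf{Proof:} Put $v:=\sqrt{2s}$ and $x:=x_{d\nu}$. By \eqref{eqn:tail} and Stirling's formula, $L_{d\nu}(n(s))=e^v(v-1-x)+O(v)$, where the error includes the effect of rounding $e^v$. Write this number as $e^{v+\zeta}(v+\zeta-1)$ with $v+\zeta>1$. Then
\[
e^\zeta(v+\zeta-1)-(v-1)=-x+O(ve^{-v}).
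\]
The left side is increasing in $\zeta$ and equals $v\zeta+(v+1)\zeta^2/2+O(v|\zeta|^3)$ for $|\zeta|\le1$. One obtains successively $\zeta=O(1/v)$, $\zeta=-x/v+O(v^{-2})$, and $v\zeta=-x-x^2/(2v)+O(v^{-2})$. Substituting into $(v+\zeta)^2/2$ proves the claim. \qed

\medskip
Let $\mu$ be the Lebesgue--Stieltjes measure of $G\circ U^{-1}$ on $[1,\infty)$. It has no atoms and gives positive mass to every interval. Let $J_\nu(s)$ be the interval from $U(L_{g\nu}(n(s)))$ to $U(L_{h\nu}(n(s)))$. Assumption \ref{ass:PT} gives an $s_0$ such that
\begin{equation}\label{eqn:mu}
\mu(J_1(s))=\cdots=\mu(J_m(s))\qquad\text{for all }s\ge s_0.
\end{equation}

\medskip\noindent\textbf{The growth rate:} Define
\begin{equation}\label{eqn:c}
c:=\limsup_{j\to\infty}\ j^{-1}\log\mu[j,j+1].
\end{equation}
This number is finite. Indeed, \eqref{eqn:mu} gives $\mu(J_1\setminus J_2)=\mu(J_2\setminus J_1)$. By Lemma \ref{Lem:Coord}, these two sets are, up to $o(1)$ at the endpoints, translates by $s$ of fixed intervals of positive length, and the first lies to the right of the second. Given a large $u$, choose $s$ so that $u$ is near the middle of the first set, or of the second. For some fixed $\eta>0$, this gives
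\[
\mu[u,u+\eta]\le\mu[1,u]\qquad\text{and}\qquad\mu[u-\eta,u]\le\mu[u,\infty).
\]
Thus $\mu[1,u]$ grows at most exponentially and $\mu[u,\infty)$ decays at most exponentially, so $c\in\R$.

\medskip\noindent\textbf{The weights:} From now on, $j\to\infty$ along a sequence attaining the limit superior in \eqref{eqn:c}. For fixed $\delta\in(0,1)$, put
\[
\omega(u):=\frac{e^{-cu}}{\cosh(\delta(u-j))},\qquad R_j:=\int\frac{\omega(u)}{u}\,\mu(du)+e^{-\delta j}.
\]
The weight $\omega$ is $\mu$-integrable by \eqref{eqn:c}, and $|\omega'|\le(|c|+1)\omega$. For $x$ in a bounded set,
\begin{equation}\label{eqn:shift}
\omega(u+x)=\omega(u)e^{-cx}(1+O(\delta))\qquad\text{uniformly in $u$, $j$, and $\delta$.}
\end{equation}
The interval $[j,j+1]$ contributes at least $e^{-o(j)}$ to both $\int\omega\,d\mu$ and $\int\epsilon\omega\,d\mu$, while a fixed bounded set contributes $O(e^{-\delta j})$. Since $\epsilon(u)\to0$ and $1/u=o(\epsilon(u))$, it follows that, as $j\to\infty$,
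\begin{equation}\label{eqn:orders}
\int\epsilon\omega\,d\mu=o\Big(\int\omega\,d\mu\Big)\qquad\text{and}\qquad R_j=o\Big(\int\epsilon\omega\,d\mu\Big).
\end{equation}

A \emph{contrast} is a vector $\alpha\in\R^m$ whose entries sum to zero. For a contrast, put $k_\alpha:=\sum_\nu\alpha_\nu\mathbf 1_{I_\nu}$ and
\[
\mathcal A_\alpha w(u):=\int k_\alpha(x)w(u+x)\,dx,\qquad
\mathcal B_\alpha w(u):=\sum_\nu\alpha_\nu\big[x^2w(u+x)\big]_{x=x_{h\nu}}^{x=x_{g\nu}}.
\]

\begin{lemma}\label{Lem:Weak}
Let $w\in C^1(\R)$ satisfy $|w|+|w'|\le C\omega$, with $C$ independent of $j$. For every contrast $\alpha$,
\[
\int\big(\mathcal A_\alpha w+\epsilon\,\mathcal B_\alpha w\big)\,d\mu=O(R_j).
\]
\end{lemma}

\noindent\textbf{Proof:} Let $S_\nu(u):=\{s\ge s_0:u\in J_\nu(s)\}$. On this set $|s-u|$ is bounded, uniformly in $u$. Multiply $\sum_\nu\alpha_\nu\mu(J_\nu(s))=0$ by $w(s)$ and integrate over $s\ge s_0$. Fubini's theorem applies because $\omega$ is $\mu$-integrable, and gives
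\[
\int\sum_\nu\alpha_\nu\int_{S_\nu(u)}w(s)\,ds\,\mu(du)=0.
\]
For bounded $|s-u|$, one has $\epsilon(s)=\epsilon(u)+O(u^{-3/2})$. By Lemma \ref{Lem:Coord}, for $u$ above a fixed $u_0$, the set $S_\nu(u)$ therefore agrees with the interval
\[
\big[u+x_{h\nu}+\epsilon(u)x_{h\nu}^2,\ u+x_{g\nu}+\epsilon(u)x_{g\nu}^2\big]
\]
except within $O(1/u)$ of its endpoints. Expanding at the endpoints and using $\epsilon(u)^2=O(1/u)$ yields
\[
\sum_\nu\alpha_\nu\int_{S_\nu(u)}w(s)\,ds=\mathcal A_\alpha w(u)+\epsilon(u)\mathcal B_\alpha w(u)+O(\omega(u)/u).
\]
For $u\in[1,u_0]$, all these terms are $O(e^{-\delta j})$. Integrating against $\mu$ proves the claim. \qed

\subsection{Proof of Theorem \ref{Thm:Any}}

For a contrast $\alpha$ and $i\in\{0,1,2\}$, define $\kappa_i(\alpha):=\int x^ie^{-cx}k_\alpha(x)\,dx$, with $c$ from \eqref{eqn:c}.

\paragraph{Part (a):} By \eqref{eqn:shift}, $\mathcal A_\alpha\omega=(\kappa_0(\alpha)+O(\delta))\omega$ and $\mathcal B_\alpha\omega=O(\omega)$. Apply Lemma \ref{Lem:Weak} with $w=\omega$, divide by $\int\omega\,d\mu$, and let $j\to\infty$ using \eqref{eqn:orders}. This gives $\kappa_0(\alpha)=O(\delta)$. Since $\delta$ is arbitrary,
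\begin{equation}\label{eqn:k0}
\kappa_0(\alpha)=0\qquad\text{for every contrast }\alpha.
\end{equation}
Equivalently, $\int_{I_\nu}e^{-cx}dx$ does not depend on $\nu$, which is the claim after substituting $\lambda=e^x$. If $\psi$ is proper, then $\mu$ has infinite mass, so $c\ge0$.

\paragraph{Part (b):} It suffices to show that $c=0$, and only periods $1$, $2$, and $3$ are used.

\medskip\noindent\textbf{Choice of contrasts:} Let $\beta:=(-1,1,0)$ and $\beta':=(0,-1,1)$. The function $(x-x_{h2})k_\beta(x)$ is non-negative and is positive on an interval. By \eqref{eqn:k0}, $\kappa_1(\beta)>0$, and similarly $\kappa_1(\beta')>0$. Put
\[
\alpha:=\kappa_1(\beta)\beta'-\kappa_1(\beta')\beta.
\]
Then $\kappa_1(\alpha)=0$ and $\alpha_1,\alpha_3>0$. As $\alpha_2=-\alpha_1-\alpha_3$, the function $k_\alpha$ is non-positive on $I_2$, non-negative outside $I_2$, and positive on $I_1\setminus I_2$. Hence
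\[
\kappa_2(\alpha)=\int(x-x_{h2})(x-x_{g2})e^{-cx}k_\alpha(x)\,dx>0.
\]

\medskip\noindent\textbf{Cancellation of the leading terms:} Define
\[
K_\alpha(x):=\int_x^\infty e^{c(x-x')}k_\alpha(x')\,dx',\qquad w_\alpha(u):=\int K_\alpha(x)\omega(u+x)\,dx,
\]
and define $K_\beta$ and $w_\beta$ likewise. By \eqref{eqn:k0}, $K_\alpha$ and $K_\beta$ have compact support, so $w_\alpha$ and $w_\beta$ satisfy the condition of Lemma \ref{Lem:Weak}. Each $K$ is the convolution of the corresponding $k$ with $e^{cx}\mathbf 1\{x<0\}$. Therefore $k_\alpha*K_\beta=k_\beta*K_\alpha$, and $\mathcal A_\alpha w_\beta=\mathcal A_\beta w_\alpha$ exactly. Applying Lemma \ref{Lem:Weak} to $(\alpha,w_\beta)$ and $(\beta,w_\alpha)$ and subtracting gives
\begin{equation}\label{eqn:comm}
\int\epsilon\,\big(\mathcal B_\alpha w_\beta-\mathcal B_\beta w_\alpha\big)\,d\mu=O(R_j).
\end{equation}

\medskip\noindent\textbf{The remaining term:} Integration by parts gives $\int K_\beta(x)e^{-cx}dx=\kappa_1(\beta)$ and $\int K_\alpha(x)e^{-cx}dx=0$. By \eqref{eqn:shift}, for bounded $x$,
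\[
w_\beta(u+x)=\omega(u)\big(e^{-cx}\kappa_1(\beta)+O(\delta)\big),\qquad w_\alpha(u+x)=\omega(u)\,O(\delta).
\]
Also,
\[
\sum_\nu\alpha_\nu\big[x^2e^{-cx}\big]_{x_{h\nu}}^{x_{g\nu}}=2\kappa_1(\alpha)-c\,\kappa_2(\alpha)=-c\,\kappa_2(\alpha).
\]
The integrand in \eqref{eqn:comm} is thus $\epsilon\omega\{-c\,\kappa_1(\beta)\kappa_2(\alpha)+O(\delta)\}$. Divide by $\int\epsilon\omega\,d\mu$, let $j\to\infty$ using \eqref{eqn:orders}, and then let $\delta\downarrow0$. The result is $c\,\kappa_1(\beta)\kappa_2(\alpha)=0$, so $c=0$.

\paragraph{Part (c):} By part (b), $x_{g\nu}-x_{h\nu}$ equals a constant $b>0$. Put
\[
D_\nu:=\lambda_{g\nu}-\lambda_{h\nu}=(e^b-1)e^{x_{h\nu}},\qquad\gamma_1:=x_{h2}-x_{h1},\qquad\gamma_2:=x_{h3}-x_{h2}.
\]
Let $f_\nu(s)$ be the logarithm of the slope of the chord of $G$ over the interval $U^{-1}(J_\nu(s))$. By \eqref{eqn:mu}, the increment of $G$ over this interval does not depend on $\nu$. By \eqref{eqn:tail}, its length is $b\,n(s)-D_\nu+o(1)$. Therefore
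\begin{equation}\label{eqn:slopes}
f_{\nu+1}(s)-f_\nu(s)=\frac{D_{\nu+1}-D_\nu+o(1)}{b\,n(s)}.
\end{equation}

Say that one interval precedes another if each of its endpoints is no larger than the corresponding endpoint of the other. For large $s$, $J_2(s)$ precedes $J_1(s)$, while $f_2(s)>f_1(s)$ by \eqref{eqn:slopes}. Hence $G$ is not eventually convex.

Suppose $G$ is eventually concave. A preceding interval then has a weakly larger chord slope, and in particular $f_2$ is eventually non-increasing. Fix $\eta\in(0,\gamma_1)$. By Lemma \ref{Lem:Coord}, for large $s$, $J_2(s+\gamma_1-\eta)$ precedes $J_1(s)$, and $J_2(s)$ precedes $J_3(s+\gamma_2+\eta)$. Note also that $n(s+K)/n(s)\to1$ for every fixed $K$. Together with \eqref{eqn:slopes}, these facts give
\begin{align*}
b\,n(s)\big\{f_2(s)-f_2(s+\gamma_1-\eta)\big\}&\le D_2-D_1+o(1),\\
b\,n(s)\big\{f_2(s)-f_2(s+\gamma_2+\eta)\big\}&\ge D_3-D_2+o(1).
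\end{align*}
Fix $K>0$. Iterating the two inequalities and using the monotonicity of $f_2$ bounds $b\,n(s)\{f_2(s)-f_2(s+K)\}$ from above and from below. As $s\to\infty$, this yields
\[
\Big\lfloor\frac{K}{\gamma_2+\eta}\Big\rfloor(D_3-D_2)\le\Big\lceil\frac{K}{\gamma_1-\eta}\Big\rceil(D_2-D_1).
\]
Divide by $K$, let $K\to\infty$, and then let $\eta\downarrow0$. It follows that $(D_3-D_2)/\gamma_2\le(D_2-D_1)/\gamma_1$, which contradicts the strict convexity of the exponential function. \qed

\subsection{Proof of Proposition \ref{prop:Two}}

The link is built from a stationary measure of a Markov chain. For $i\in\{0,1,2\}$, write $\F_i:=\F(\cdot\,;\lambda_i)$ and $C_i(y):=(\F_i(y-1),\F_i(y)]$, with $\F_i(-1)=0$. For each $i$, the cells $C_i(y)$, $y\ge0$, partition $(0,1)$. With $|\cdot|$ denoting length, define the transition matrix
\[
P(y',y):=\frac{|C_1(y')\cap C_0(y)|+|C_1(y')\cap C_2(y)|}{2\,|C_1(y')|}.
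\]

First, $P$ is irreducible. For $y'\ge1$, the inequality $\F_1(y'-1)<\F_0(y'-1)$ shows that $y'$ leads to a lower state, so $0$ can be reached from every state. For $y\ge1$, the inequality $\F_2(y-1)<\F_1(y-1)$ shows that $y$ can be entered from a lower state, so every state can be reached from $0$. Each column of $P$ has finitely many non-zero entries, because each cell is bounded away from $1$.

Second, there is a positive sequence $\pi$, not necessarily summable, with $\pi P=\pi$. This is standard if $P$ is recurrent. If $P$ is transient, the following argument of \citet{Harris} applies. Let $V:=\sum_{k\ge0}P^k$ and $\pi_j(y):=V(j,y)/V(j,0)$. Then $\pi_j\ge\pi_jP$, with equality at every $y\ne j$. Hence $1=\pi_j(0)\ge\pi_j(y)P^k(y,0)$ for all $k$, which bounds $\pi_j(y)$ uniformly in $j$. Take a pointwise limit $\pi$ along a subsequence. The column sums defining $\pi_jP$ are finite sums, so $\pi P=\pi$. Positivity follows from $\pi(0)=1$ and irreducibility.

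Third, let $\psi$ be continuous with $\psi(0+)=0$ and slope $\pi(y')/|C_1(y')|$ on $C_1(y')$. This is a link. The equation $\pi(y)=(\pi P)(y)$ says that the increment of $\psi$ over $C_1(y)$ is the average of its increments over $C_0(y)$ and $C_2(y)$. Summing from $0$ to $y$ gives
\[
2\psi(\F_1(y))=\psi(\F_0(y))+\psi(\F_2(y))\qquad\text{for all }y\ge0,
\]
which is Assumption \ref{ass:PT} for the stated design.

Finally, suppose $\lambda_2/\lambda_1>\lambda_1/\lambda_0$. By \eqref{eqn:k0}, the growth rate $c$ of this link satisfies
\[
\int_{\log\lambda_0}^{\log\lambda_1}e^{-cx}\,dx=\int_{\log\lambda_1}^{\log\lambda_2}e^{-cx}\,dx.
\]
The second interval is longer and lies to the right of the first, so $c>0$. By \eqref{eqn:c}, $\mu$ has infinite mass, that is, $\psi(1-)=\infty$. Assumption \ref{ass:PT} never evaluates $\psi$ below $\F_2(0)$, so $\psi$ can be redefined there to tend to $-\infty$ at zero. The resulting link is proper. \qed

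\end{document}
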